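# Derivative reproducing properties from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Zhou says that the reproducing kernel Hilbert space (RKHS) of a $C^{2s}$ Mercer kernel embeds compactly into $C^s$, and that derivatives of the kernel reproduce derivatives of its functions. The domain is compact and its boundary may be irregular. We give a short proof by differentiating the Schwarz inequality. The embedding is obtained first, and the Riesz theorem then gives the reproducing property for all orders and all points at once. The proof removes the dimensional factor from the embedding bound. One clause of the original statement, on images of closed bounded sets, is false as printed, and we prove its exact replacement.

*MSC:* 46E22; 68T05

*Keywords:* Learning theory; Reproducing kernel Hilbert spaces; Derivative reproducing; Compact embedding; Representer theorem

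## 1. Introduction

Kernel methods in *learning theory* rest on writing the values of a function as inner products. This paper gives a simple proof that, for a smooth kernel, partial derivatives can be written in the same way.

A *Mercer kernel* on a metric space $X$ is a continuous symmetric function $K:X\times X\to\mathbb R$ whose finite matrices $(K(x_i,x_j))_{i,j}$ are all positive semidefinite. Put $K_x=K(x,\cdot)$. The RKHS $\mathscr H_K$ (see [1]) is the Hilbert space of functions on $X$ that contains every $K_x$ and has the *reproducing property*

$$f(x)=\langle K_x,f\rangle_K\qquad\forall x\in X,\ f\in\mathscr H_K.\tag{1.1}$$

The Schwarz inequality for $f$ and a finite sum $\sum_i c_iK_{x_i}$ reads

$$\Big(\sum_i c_if(x_i)\Big)^2\le\|f\|_K^2\sum_{i,j}c_ic_jK(x_i,x_j).\tag{1.2}$$

With one term, it shows that convergence in $\mathscr H_K$ implies pointwise convergence. With two terms, it shows that every $f\in\mathscr H_K$ is continuous.

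### 1.1. Learning with derivative data

Algorithms that fit or penalize gradients need an analogue of (1.1) for derivatives. Zhou [11, Theorem 1] supplied one for $K\in C^{2s}(X\times X)$, where $X\subset\mathbb R^n$ is any compact set that is the closure of its nonempty interior. His formula holds up to the boundary and comes with a compact embedding of $\mathscr H_K$ into $C^s(X)$. Our purpose is to simplify the proof in this same generality.

### 1.2. Differentiating inside the RKHS

The usual proofs differentiate the Hilbert space valued map $x\mapsto K_x$. In [11], a weak limit of difference quotients is extracted, identified, and then shown to be a norm limit. Micheli and Glaunès [6, Theorem 2.11] use weak convergence and induction on open sets. The simplest earlier arguments known to us check directly that the quotients are Cauchy in $\mathscr H_K$. They are those of Steinwart and Christmann [9, Lemma 4.34 and Corollary 4.36] and of El-Boukkouri, Garnier and Roustant [4], who use the Loève criterion. Both concern open sets and need only mixed derivatives of $K$. A different approach, through differentiated Mercer expansions, is taken in [5,7].

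To reach Zhou's theorem by differentiating $x\mapsto K_x$, one must

1. prove that the difference quotients converge in $\mathscr H_K$ and identify their limit;
2. carry the reproducing property through an induction on the order;
3. reach boundary points by a second limiting argument in $\mathscr H_K$.

The bound and the compactness of the embedding then remain to be proved.

### 1.3. Embedding before reproducing

We avoid these three tasks by proving the bound first. Linear combinations of the functions $K_y$ are already smooth, so for them we may differentiate the scalar inequality (1.2). This bounds their $C^s$ norms, and density gives the embedding. The Riesz theorem then treats every order and every point in the same way.

The contribution is this order of argument, together with the resulting constant. The ingredients are classical. Differentiated positivity inequalities for kernels, akin to (2.4) below, were obtained by Buescu and Paixão [2]. The density argument is the familiar one for $s=0$ [1,3]. Finding the representer of a bounded functional by applying the functional to the kernel is standard [8,10]. The equicontinuity estimate in Step 4 is the one used in [11]. All these steps are proved below.

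## 2. Reproducing partial derivatives by the Schwarz inequality

From now on $X\subset\mathbb R^n$ is compact and is the closure of its nonempty interior $X^o$. Let $I_s=\{\alpha\in\mathbb Z_+^n:|\alpha|\le s\}$.

**Definition 1.** The space $C^s(X)$ consists of the continuous functions $f$ on $X$ that are $s$ times continuously differentiable on $X^o$ and whose derivatives $D^\alpha f$, $\alpha\in I_s$, extend continuously to $X$. The extensions are also written $D^\alpha f$, and

$$\|f\|_{C^s(X)}=\sum_{\alpha\in I_s}\|D^\alpha f\|_\infty .$$

This space is complete. Indeed, if functions and their derivatives converge uniformly on $X$, the limits are continuous on $X$, and on each ball in $X^o$ the limits of the derivatives are the derivatives of the limit.

The same definition applies to $X\times X\subset\mathbb R^{2n}$. For $K\in C^{2s}(X\times X)$ and $\alpha,\beta\in I_s$, let $D^{(\alpha,\beta)}K$ be the derivative of order $\alpha$ in the first argument and $\beta$ in the second. Put $(D^\alpha K)_x(y)=D^{(\alpha,0)}K(x,y)$. For $y\in X^o$, the definition and the symmetry of $K$ give $K_y\in C^s(X)$ and

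$$D^\alpha(K_y)(x)=(D^\alpha K)_x(y)\qquad\forall x\in X.\tag{2.1}$$

**Theorem 1.** *For $s\in\mathbb N$, every Mercer kernel $K\in C^{2s}(X\times X)$ has the following properties.*

(a) *$(D^\alpha K)_x\in\mathscr H_K$ whenever $x\in X$ and $\alpha\in I_s$.*

(b) *For each $\alpha\in I_s$,*

$$D^\alpha f(x)=\langle(D^\alpha K)_x,f\rangle_K\qquad\forall x\in X,\ f\in\mathscr H_K.\tag{2.2}$$

(c) *$\mathscr H_K\subseteq C^s(X)$, and*

$$\|f\|_{C^s(X)}\le\sqrt{\|K\|_{C^{2s}(X\times X)}}\;\|f\|_K\qquad\forall f\in\mathscr H_K.\tag{2.3}$$

(d) *The inclusion $J:\mathscr H_K\to C^s(X)$ is compact. For a bounded set $B\subset\mathscr H_K$, the image $J(B)$ is compact if and only if $B$ is weakly closed. In particular, every closed bounded convex set has compact image.*

**Proof.** Let $\mathscr H_0=\operatorname{span}\{K_y:y\in X^o\}\subseteq C^s(X)$. It is dense in $\mathscr H_K$, since a function orthogonal to it vanishes on $X^o$ and hence, by continuity, on $X$.

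*Step 1: Differentiating (1.2).* We claim that for $f\in\mathscr H_K\cap C^s(X)$ and finitely many $c_i\in\mathbb R$, $\alpha_i\in I_s$, $x_i\in X$,

$$\Big(\sum_i c_iD^{\alpha_i}f(x_i)\Big)^2\le\|f\|_K^2\sum_{i,j}c_ic_jD^{(\alpha_i,\alpha_j)}K(x_i,x_j).\tag{2.4}$$

Both sides are continuous in the points, so we may assume $x_i\in X^o$. Form $\Delta_t^\gamma$ from $D^\gamma$ by replacing each differentiation in a coordinate direction $e$ with the quotient $g\mapsto(g(\cdot+te)-g)/t$. For small $t>0$, the sum $\sum_i c_i\Delta_t^{\alpha_i}f(x_i)$ is a finite linear combination of values of $f$. For this combination, (1.2) is exactly (2.4) with $\Delta_t$ in place of $D$.

If $g$ is $C^{|\gamma|}$ near $z$ and $t$ is small, the mean value theorem, applied once for each factor, gives $\Delta_t^\gamma g(z)=D^\gamma g(\xi)$ with $|\xi-z|\le|\gamma|t$. Use this for $g=f$ and for $g=K$, and let $t\to0$. The result is (2.4).

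*Step 2: Proving (c).* Let $f\in\mathscr H_0$. For each $\alpha\in I_s$, choose $x_\alpha\in X$ and $c_\alpha=\pm1$ with $c_\alpha D^\alpha f(x_\alpha)=\|D^\alpha f\|_\infty$. Then (2.4) gives

$$\|f\|_{C^s(X)}^2\le\|f\|_K^2\sum_{\alpha,\beta\in I_s}\|D^{(\alpha,\beta)}K\|_\infty\le\|f\|_K^2\,\|K\|_{C^{2s}(X\times X)}.$$

For general $f\in\mathscr H_K$, take $f_k\in\mathscr H_0$ with $f_k\to f$ in $\mathscr H_K$. By this bound, $(f_k)$ is Cauchy in $C^s(X)$. Its limit there is $f$, because $f_k\to f$ pointwise. Thus $f\in C^s(X)$, and (2.3) passes to the limit.

*Step 3: Proving (a) and (b).* Fix $x\in X$ and $\alpha\in I_s$. By (c), the functional $f\mapsto D^\alpha f(x)$ is bounded on $\mathscr H_K$. By the Riesz theorem it equals $\langle g,\cdot\rangle_K$ for some $g\in\mathscr H_K$. From (1.1) and (2.1),

$$g(y)=\langle g,K_y\rangle_K=D^\alpha(K_y)(x)=(D^\alpha K)_x(y)\qquad\forall y\in X^o.$$

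By continuity, $g=(D^\alpha K)_x$ on $X$.

*Step 4: Proving (d).* Suppose $\|f_k\|_K\le R$ and $f_k\to f$ weakly. Fix $\alpha\in I_s$ and put $G=D^{(\alpha,\alpha)}K$. By (2.2), $D^\alpha f_k\to D^\alpha f$ pointwise. By (c), inequality (2.4) applies to $f_k$, and with two terms it gives

$$|D^\alpha f_k(x)-D^\alpha f_k(y)|^2\le R^2\{G(x,x)-G(x,y)-G(y,x)+G(y,y)\}.$$

So $(D^\alpha f_k)$ is equicontinuous, and its convergence is uniform on the compact set $X$. Hence $f_k\to f$ in $C^s(X)$.

Every bounded sequence in a Hilbert space has a weakly convergent subsequence. Therefore $J$ is compact, and $J(B)$ is compact whenever $B$ is bounded and weakly closed. Closed convex sets are weakly closed. Conversely, if $J(B)$ is compact, it is weakly closed, and so is its preimage $B$ under the bounded linear injection $J$. □

The statement differs from [11, Theorem 1] in two places.

**Remark 1** (*The constant*). The bound stated in [11] has $n^s\|K\|_{C^{2s}(X\times X)}$ under the square root, so it follows from (2.3). The factor $1$ in (2.3) cannot be lowered, since equality holds for $K\equiv1$ and $f\equiv1$.

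**Remark 2** (*Closed bounded sets*). Part (d) in [11] also asserts that $J(B)$ is compact for *every* closed bounded $B$. In finite dimensions this follows from (d) above. It is false whenever $\mathscr H_K$ is infinite dimensional, for example for $K(x,y)=e^{xy}$ on $X=[0,1]$.

To see this, let $B=\{u_1,u_2,\dots\}$ be orthonormal. This set is closed and bounded. Since $u_k\to0$ weakly, Step 4 gives $u_k\to0$ in $C^s(X)$. But $0\notin J(B)$, so $J(B)$ is not compact.

The argument in [11] produces a subsequence converging in $C^s(X)$ to an element of $\mathscr H_K$, which need not lie in $B$. Step 4 gives that conclusion too, and (d) identifies exactly the sets for which the printed assertion holds.

## 3. A representer theorem for derivative data

For completeness we recover the application in [11, Theorem 2] by the standard projection argument [10,11]. Take $\lambda>0$, points $x_1,\dots,x_m\in X$, index sets $\Lambda_i\subseteq I_s$, data vectors $\vec y_i$, and loss functions $V_i$ with values in $\mathbb R_+$. Consider minimizing

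$$\sum_{i=1}^mV_i\big(\vec y_i,\{D^\alpha f(x_i)\}_{\alpha\in\Lambda_i}\big)+\lambda\|f\|_K^2\qquad\text{over }f\in\mathscr H_K.\tag{3.1}$$

Let $A$ be the matrix with entries $A_{(i,\alpha),(j,\beta)}=D^{(\alpha,\beta)}K(x_i,x_j)$, where $\alpha\in\Lambda_i$ and $\beta\in\Lambda_j$. Existence of a minimizer requires some condition on the losses, which we make explicit.

**Theorem 2.** *Under the assumptions of Theorem 1, the minimizers of (3.1) are exactly the functions $f_c=\sum_{i=1}^m\sum_{\alpha\in\Lambda_i}c_{i,\alpha}(D^\alpha K)_{x_i}$ for which $c$ minimizes*

$$\sum_{i=1}^mV_i\big(\vec y_i,\{(Ac)_{i,\alpha}\}_{\alpha\in\Lambda_i}\big)+\lambda\,c^{\mathrm T}Ac.\tag{3.2}$$

*A minimizer exists if each $V_i(\vec y_i,\cdot)$ is lower semicontinuous.*

**Proof.** The functions $f_c$ form a finite dimensional subspace $S$ of $\mathscr H_K$. By (2.2), orthogonal projection onto $S$ preserves every derivative value in (3.1). It strictly decreases the norm of any $f\notin S$. So it suffices to minimize over $S$.

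For $x,y\in X^o$, formula (2.2) gives

$$\langle(D^\alpha K)_x,(D^\beta K)_y\rangle_K=D^{(\alpha,\beta)}K(x,y).$$

By Theorem 1(b) and (c), the left side is continuous in each variable separately, so the identity holds on $X\times X$. Hence the value of (3.1) at $f_c$ is (3.2). Finally, the objective is at least $\lambda\|f\|_K^2$, so it attains its minimum on $S$ when it is lower semicontinuous. □
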